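\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Arithmetic Cost of Avoiding Communication\\ in Tensor Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove tradeoffs between arithmetic and communication that belong to a tensor contraction itself, and not to a chosen algorithm. Consider a matrix-matrix-like contraction of fixed order, nonsymmetric or symmetric, with each operand stored once and evenly on $p$ processors. Rectangular matrix multiplication is an example. Suppose that $p$ is a power of the dimension for which the usual blocked algorithm moves polynomially less than a processor's share of the largest operand. We determine the exponent of the least arithmetic cost of any arithmetic circuit that moves at most a quarter of that share. It is the cost of applying fast matrix multiplication to each block separately. In this range, the least arithmetic exponent and the least communication exponent can be attained together exactly when the blocks have nearly linear rank. In particular, for each nonsquare shape of matrix multiplication, the two are incompatible for some such $p$ if and only if the matrix multiplication exponent $\omega$ exceeds $2$.

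Two further tradeoffs need no assumption on $\omega$. Take a symmetric contraction with operands of orders $s+t$, $s$ and $t$, where $s>t\ge1$ and the largest operand is an input that may be replicated. Let $p$ grow, but more slowly than the dimension. Bilinear algorithms that move a vanishing fraction of the operand of order $s$ need $t+1-o(1)$ times the minimum number of multiplications, and a new algorithm attains this factor. Finally, for generic bilinear maps we determine the tradeoff between multiplications and cache traffic up to constant factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A tensor contraction multiplies two tensors and sums over the indices that they share. Its cost on a large machine has two parts, arithmetic and data movement. Algebraic identities, such as those behind fast matrix multiplication, reduce the first part. Blocking reduces the second. We ask whether both reductions can be had in full.

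Solomonik, Demmel, and Hoefler~\cite{SDH} found a case in which they conflict. The symmetry preserving algorithm~\cite{SD} saves a constant factor of the multiplications in a symmetric contraction. For unbalanced contractions it can be forced to move polynomially more data than direct evaluation does. Their proof bounds the ranks of column subsets of the three matrices that encode the algorithm. It therefore covers all ways of forming the sums, but only one set of products. It leaves open whether a better algorithm would remove the conflict.

The main earlier communication bounds for these problems also fix the products. They cover classical matrix multiplication~\cite{HK,ITT}, including all rectangular shapes~\cite{CARMA,AlDaas}, and recursive fast algorithms, both square~\cite{BDHS} and rectangular~\cite{BDHLS}. Ju, Zhang, and Solomonik~\cite{JZS} extended the rank method to nested algorithms. Tradeoffs between time and communication for a fixed dependency graph go back to Papadimitriou and Ullman~\cite{PU}. Meanwhile, new algorithms continue to appear~\cite{SB,OpenAI}. To show that a conflict is inherent, one must allow for all of them.

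We reverse the direction of the argument. We fix a communication budget and bound the arithmetic of every algorithm that meets it. A processor that exchanges few words must compute, by itself, the restriction of the contraction to a large subspace of its own entries (Lemma~\ref{lem:local}). We then show that no subspace is substantially cheaper than the one that a good layout provides.

As in~\cite{SDH}, a contraction has dimension $n$ and operands of orders $s+v$, $v+t$ and $s+t$. Any of the three may be the output, so we take $s\ge t\ge v$. The contraction is \emph{matrix-matrix-like} if $v\ge1$, and \emph{matrix-vector-like} if $t>v=0$. There are $p$ processors, and $W$ is the largest number of words that one of them sends and receives. We write $\omega(a,b,c)$ for the exponent of matrix multiplication with dimensions $n^a,n^b,n^c$, and $\omega=\omega(1,1,1)$. Our results are as follows.

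\begin{itemize}
\item \emph{Matrix-matrix-like contractions} (Theorem~\ref{thm:main}). Let every operand be stored once and evenly, and let $p=\lceil n^\pi\rceil$ lie in the range given in Table~\ref{tab}. Consider arithmetic circuits in which $W$ is at most a quarter of a processor's share of the largest operand. Among these, the blocked algorithm with fast local multiplication has the least exponent for both arithmetic and communication. The circuits may divide, recompute values and send nonlinear messages. When $\omega(s,t,v)=s+t$, for instance when $v\le0.321\,t$, we obtain the entire set of attainable pairs of exponents.

\item \emph{A criterion for conflict} (Theorem~\ref{thm:criterion}). In the same setting, one family of circuits attains both least exponents exactly when the local blocks have nearly linear rank. For a nonsymmetric contraction with $s,t,v$ not all equal, this fails for some $\pi$ in the range if and only if $\omega>2$. The same holds for symmetric contractions with $s=t>v$. When it fails, every circuit loses a polynomial factor in one of the two costs.

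\item \emph{Matrix-vector-like symmetric contractions} (Theorem~\ref{thm:mv}). Let $s>t$, let the largest operand be an input that may be replicated, and let $p\to\infty$ with $p=o(n)$. Direct evaluation uses about $\binom{s+t}{t}$ multiplications per distinct entry of that operand, and the minimum is one. We show that bilinear algorithms with $W=o(n^s/p)$ need $t+1-o(1)$ per entry. A new algorithm uses $t+1+o(1)$ with $W=O(n^t)$.

\item \emph{Cache traffic} (Theorem~\ref{thm:generic}). For a generic $n\times n\times n$ bilinear map, we determine the attainable pairs of multiplication count and cache traffic up to constant factors. With a cache of size $\sqrt n$, either cost can be $O(n^2)$, but their sum is $\Omega(n^{5/2})$.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{Parallel costs, with $p=\lceil n^\pi\rceil$ in the first two columns. Those columns count all arithmetic operations of general circuits and omit factors $n^{o(1)}$. The last column counts multiplications of bilinear algorithms, omits factors $1+o(1)$ in these counts, and lets the largest input be replicated.}
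\label{tab}
\begin{tabular}{l|c|c|c}
 & nonsymmetric, $v\ge1$ & symmetric, $v\ge1$ & symmetric, $s>t>v=0$\\ \hline\hline
range & $0<\pi<s+t-2v$ & $0<\pi<(s+t)(1-\frac vt)$ & $p\to\infty,\ p=o(n)$\\
$t'$ & $\min(t,\frac{s+t-\pi}2)$ & $t(1-\frac\pi{s+t})$ & \\
$s'$ & $s+t-\pi-t'$ & $s(1-\frac\pi{s+t})$ & \\ \hline
threshold for $W$ & $n^{s+t}/p$ & $n^{s+t}/p$ & $n^s/p$\\
least arithmetic below it & $p\,n^{\omega(s',t',v)}$ & $p\,n^{\omega(s',t',v)}$ & $(t+1)\frac{n^{s+t}}{(s+t)!}$\\
attained with $W$ & $n^{t'+v}$ & $n^{s'+v}$ & $O(n^t)$\\ \hline
least arithmetic overall & $n^{\omega(s,t,v)}$ & $n^{\omega(s,t,v)}$ & $\frac{n^{s+t}}{(s+t)!}$
\end{tabular}
\end{table}

The formulas in Table~\ref{tab} hold whatever the values of $\omega(a,b,c)$ are. Only the size of the gap in the first two columns depends on those values. It is now known that $\omega\le9/4$ over $\mathbb C$~\cite{OpenAI}. Some recent preprints work with $\omega=9/4$~\cite{ATG} and with exact rectangular exponents~\cite{Anand}. We have not checked the lower bounds behind those values, and no proof below uses them.

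\section{Tensor Notation}\label{sec:notation}

The field is $\mathbb R$ or $\mathbb C$, and $[n]=\{1,\dots,n\}$. The orders $s,t,v$ are fixed as $n$ grows. We identify a bilinear map with the trilinear form $T(x,y,z)$ obtained by pairing its output with a vector $z$. The three arguments are the \emph{operands}, and their coordinates are \emph{entries}.

\begin{definition}
The \emph{nonsymmetric contraction} of type $(s,t,v)$ is
\begin{equation}\label{eq:T}
T(A,B,C)=\sum_{j\in[n]^s}\ \sum_{l\in[n]^t}\ \sum_{k\in[n]^v}a_{jk}\,b_{kl}\,c_{jl}.
\end{equation}
The \emph{symmetric contraction} is its restriction to tensors $A,B,C$ that are invariant under all permutations of their indices. A symmetric tensor of order $d$ has $N_d=\binom{n+d-1}{d}$ entries, one for each multiset of indices.
\end{definition}

Up to a nonzero scalar on each output entry, this is the symmetrized contraction of~\cite{SDH} in packed storage. Since $s\ge t\ge v$, the operand $C$ is a largest one. It may be an input or the output.

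We write $\mm{r,d,m}$ for the matrix multiplication form~\eqref{eq:T} with $j\in[r]$, $l\in[d]$ and $k\in[m]$. If $L$ is a subspace of one operand space, then $T|_L$ is $T$ with that operand confined to $L$.

The \emph{rank} of a form is the least number of products of three linear forms that sum to it. Its \emph{flattening rank} in $x$ is the dimension of the span of the linear forms $T(\cdot,y,z)$, and likewise for $y$ and $z$. Flattening ranks are at most the rank. We say that $T$ \emph{degenerates} to $T'$ if linear substitutions in the three operands, with Laurent polynomials in $\eps$ as coefficients, turn $T$ into $T'+O(\eps)$. Degeneration does not increase flattening ranks.

For real $a,b,c\ge0$, the rank of $\mm{\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil}$ is $n^{\omega(a,b,c)+o(1)}$. We use the following published facts.
\begin{enumerate}
\item[(E1)] This product can be computed with $n^{\omega(a,b,c)+o(1)}$ arithmetic operations. The function $\omega(a,b,c)$ is symmetric, homogeneous of degree one, convex and nondecreasing. It satisfies $\omega(a,b,c)\ge a+b$ and $\omega(a+x,b,c)\le\omega(a,b,c)+x$ for $x\ge0$~\cite{LR,BCS}.
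\item[(E2)] If $T$ degenerates to $\mm{n^a,n^b,n^c}$, then $T$ has rank at least $n^{\omega(a,b,c)}$~\cite{Bini,BCS}.
\item[(E3)] $\omega(k,1,1)-k\to1$ as $k\to\infty$~\cite{LR}.
\item[(E4)] $\omega<2.372$ and $\omega(1,1,0.321)=2$~\cite{VXXZ}. Hence $\omega(s,t,v)=s+t$ if $v\le0.321\,t$.
\end{enumerate}

\section{Algorithms for Tensor Contractions}\label{sec:algs}

Three algorithms supply our upper bounds for contractions. The first two are standard. We count their operations here and their messages in Section~\ref{sec:contr}.

\subsection{Blocked Algorithm}

Let $v\ge1$ and $p=\lceil n^\pi\rceil$. We call $\pi$ \emph{admissible} if it lies in the range given in Table~\ref{tab}, and we define $s'$ and $t'$ as in that table. In both the nonsymmetric and the symmetric case,
\begin{equation}\label{eq:st}
s'+t'=s+t-\pi,\qquad s>s'\ge t'\ge v,\qquad t\ge t'>t-\pi,\qquad s'\ge s-\pi .
\end{equation}
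The last inequality is strict in the symmetric case.

\begin{alg}[blocked]\label{alg:block}
In the nonsymmetric case, cut the $n^s\times n^t$ matrix $C$ into an $\lfloor n^{s-s'}\rfloor\times\lfloor n^{t-t'}\rfloor$ grid of nearly equal blocks. In the symmetric case, cut $[n]$ into $\lfloor p^{1/(s+t)}\rfloor$ nearly equal intervals, and form one block of $C$ for each multiset of $s+t$ intervals. Give each block to its own processor. That processor evaluates the terms of~\eqref{eq:T} that involve its block, using fast matrix multiplication.
\end{alg}

There are at most $p$ blocks, each with $O(n^{s+t}/p)$ entries. A block requires $O(1)$ matrix products of dimensions $O(n^{s'})$, $O(n^{t'})$ and $n^v$. By (E1), the total number of operations is $n^{\pi+\omega(s',t',v)+o(1)}$.

\subsection{Global Algorithm}

\begin{alg}[global]\label{alg:global}
Evaluate~\eqref{eq:T} as a single fast matrix product $\mm{n^s,n^t,n^v}$. In the symmetric case, first unpack the inputs, and afterwards add up the outputs that belong to the same multiset.
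\end{alg}

This takes $n^{\omega(s,t,v)+o(1)}$ operations.

\subsection{Star Algorithm}\label{sec:star}

Now let the contraction be symmetric, with $v=0$. Associate with $A$ the polynomial $A(u)=\sum_{j\in[n]^s}a_ju_{j_1}\cdots u_{j_s}$, and define $B(u)$ in the same way. Their coefficients are nonzero multiples of the entries of $A$ and $B$. Let $C$ act as the linear functional that maps $u_{i_1}\cdots u_{i_{s+t}}$ to $c_i$. Then
\begin{equation}\label{eq:poly}
T(A,B,C)=C\big(A(u)B(u)\big).
\end{equation}
The flattening rank in $C$ is $N_{s+t}$. Evaluation and interpolation compute a product of homogeneous polynomials with one multiplication per monomial of the result. So the rank of $T$ is exactly $N_{s+t}$. The symmetry preserving algorithm attains this count to leading order.

\emph{Star} $i$ is the set of monomials of degree $s$ whose variable of least index is $u_i$. Grouping sets by their least element is the idea behind the usual coloring of Kneser graphs.

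\begin{alg}[star]\label{alg:star}
List the entries of $A$ in lexicographic order of their sorted indices. Give the processors $p$ consecutive ranges of nearly equal length. A \emph{piece} is a nonempty intersection of a range with a star.

For a piece in star $i$, write the corresponding part of $A(u)$ as $u_iA'$, where $A'$ involves only $u_i,\dots,u_n$. Write $B(u)=\sum_\mu\mu B_\mu$, where $\mu$ runs over the monomials of degree at most $t$ in $u_1,\dots,u_{i-1}$, and $B_\mu$ involves only $u_i,\dots,u_n$. For each $\mu$, choose interpolation points $\xi$ for the homogeneous polynomials of degree $s+t-1-\deg\mu$ in $u_i,\dots,u_n$. Let $\ell_\xi$ be their Lagrange basis. The owner of the piece evaluates
\[
C(u_iA'B)=\sum_\mu\sum_\xi A'(\xi)\,B_\mu(\xi)\,C(u_i\,\mu\,\ell_\xi),
\]
with one multiplication for each term.
\end{alg}

\begin{lemma}\label{lem:star}
Algorithm~\ref{alg:star} uses at most $(t+1)N_{s+t}+pN_{s+t-1}$ multiplications. The same bound holds for the total number of copies of entries of $C$ that the processors need.
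\end{lemma}

\begin{proof}
For a piece in star $i$, count the monomials of degree $s+t$ that are divisible by $u_i$ and have at most $t$ factors of smaller index. This count equals the number of terms. It also bounds the number of entries of $C$ that occur, and it is at most $N_{s+t-1}$.

A monomial with indices $i_1\le\dots\le i_{s+t}$ is counted for star $i$ exactly when $i\in\{i_1,\dots,i_{t+1}\}$. So one piece from each star costs at most $(t+1)N_{s+t}$ in all. Each star is an interval of the lexicographic order, so there are fewer than $p$ further pieces.
\end{proof}

\section{Model of Execution and Costs}\label{sec:model}

We keep the two machines of~\cite{SDH} and enlarge the class of computations that run on them.

\subsection{Programs}

\begin{definition}
A \emph{program} is an arithmetic circuit. Each vertex is an input entry, a constant, a copy of an earlier vertex, a weighted sum of two earlier vertices with constant weights, or a product or quotient of two earlier vertices. No divisor is identically zero. Each output entry has a designated vertex, which must equal it as a rational function of the inputs.

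We write $F$ for the number of sums, products and quotients, and $M\le F$ for the number of products and quotients. A program is \emph{bilinear} if it has no quotients and each product multiplies a linear form in one input by a linear form in the other.
\end{definition}

We call $M$ the number of multiplications. Several vertices may compute the same value, so recomputation is allowed. Every execution DAG of a bilinear algorithm in the sense of~\cite{SDH} is a bilinear program.

\subsection{Sequential Cost Model}

The machine has a cache of $H$ words and an unbounded memory. Inputs begin in memory, and outputs must end there. The vertices are evaluated one at a time, with their arguments and result in cache. Constants and weights are part of the program. The \emph{vertical communication cost} $Q$ is the number of words moved between cache and memory.

\subsection{Parallel Cost Model}

Each vertex belongs to one of $p$ processors. The arguments of a sum, product or quotient must belong to the same processor as the result. A copy of a vertex of another processor is a \emph{message}. Let $W_q$ be the number of messages that processor $q$ sends or receives, and let $M_q$ be its number of multiplications. The \emph{horizontal communication cost} is $W=\max_qW_q$.

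A processor \emph{stores} an entry if it holds an input vertex or the output vertex for that entry.

\begin{definition}
An operand with $N$ entries is \emph{balanced} if each entry is stored by exactly one processor, and no processor stores more than $\beta\lceil N/p\rceil$ entries. Here $\beta$ is a constant independent of $n$ and $p$. A program is balanced if all three operands are.
\end{definition}

The layout is otherwise arbitrary. Our lower bounds hold for every $\beta$, and they do not assume that the arithmetic is evenly divided. In our upper bounds, $\beta$ depends only on $s,t,v$.

\section{Lower Bounds for General Bilinear Maps}\label{sec:general}

We first extract a trilinear decomposition from a program. The construction combines Strassen's removal of divisions~\cite{Strassen} with the reverse differentiation of Baur and Strassen~\cite{BS}.

Let a program compute $T(x,y,z)$, with inputs $x$ and $y$. Choose a point $(x_0,y_0)$ at which no divisor vanishes. Run the program on $(x_0+\eps x,\ y_0+\delta y)$ with $\eps^2=\delta^2=0$. A vertex $g$ takes the value
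\[
g_0+\eps\,g_1(x)+\delta\,g_2(y)+\eps\delta\,g_{12}(x,y),
\]
where $g_1,g_2$ are linear and $g_{12}$ is bilinear. At an output vertex, $g_{12}$ is the required bilinear form. At an input vertex, $g_{12}=0$.

Label each edge $u\to g$ with the partial derivative $\lambda_{ug}$ of the operation at $g$, taken at the chosen point. For every vertex that is not an input, the chain rule gives
\begin{equation}\label{eq:forward}
g_1=\sum_{u\to g}\lambda_{ug}u_1,\qquad g_2=\sum_{u\to g}\lambda_{ug}u_2,\qquad g_{12}=h_g+\sum_{u\to g}\lambda_{ug}u_{12}.
\end{equation}
If $g$ is a product or quotient of $u$ and $w$, then $h_g=(u_1,w_1)\,D\,(u_2,w_2)^{\mathsf T}$, where $D$ is the $2\times2$ Hessian of the operation. Otherwise $h_g=0$. Thus $h_g$ has rank at most two, and at most one in a bilinear program.

Let $z_g$ be the sum of the entries of $z$ whose output vertex is $g$. Define linear forms $\bar g(z)$, in reverse order, by
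\begin{equation}\label{eq:reverse}
\bar g=z_g+\sum_{g\to w}\lambda_{gw}\bar w .
\end{equation}
Expanding the last equation of~\eqref{eq:forward} along the paths to the outputs yields
\begin{equation}\label{eq:decomp}
T(x,y,z)=\sum_g z_g\,g_{12}(x,y)=\sum_g h_g(x,y)\,\bar g(z).
\end{equation}
In particular, $T$ has rank at most $2M$, and at most $M$ if the program is bilinear.

\subsection{Vertical Communication}

For a generic map, a tradeoff follows by counting parameters. This is the method used for polynomial evaluation by Paterson and Stockmeyer~\cite{PS}; see also~\cite{BCS}. The hypothesis below holds outside a set of measure zero.

\begin{theorem}\label{thm:generic}
Let $T$ be an $n\times n\times n$ trilinear form whose coefficients are algebraically independent over $\mathbb Q$, and let $5\le H\le n$. Every sequential execution of a program for $T$ satisfies
\[
M\ge\frac{n^2}6,\qquad Q\ge\frac{n^3}{24H^2},\qquad M+Q\ge\frac{n^3}{12H}.
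\]
One bilinear program has $M=O(n^3/H)$ and $Q=O(n^3/H^2)$. Another has $M=n^2$ and $Q=O(n^3/H)$.
\end{theorem}

\begin{proof}
If the coefficients of $T$ are integer polynomials in $k$ field elements, then $k\ge n^3$. A decomposition of rank $2M$ has $6nM$ coefficients, which gives the first bound.

Cut the execution into $\lceil Q/H\rceil$ intervals with at most $H$ transfers each. All inputs must be read, so $Q\ge H$, and there are at most $2Q/H$ intervals. An interval uses at most $2H$ values that it does not compute, since each is either in cache at the start or is loaded. Likewise, at most $2H$ of the values that it computes are outputs or are used later.

Call these two vectors of values $\mathbf u$ and $\mathbf g$. By~\eqref{eq:forward},
\[
\mathbf g_1=J\mathbf u_1,\qquad \mathbf g_2=J\mathbf u_2,\qquad \mathbf g_{12}=J\mathbf u_{12}+G(\mathbf u_1,\mathbf u_2)
\]
for a matrix $J$ and a bilinear map $G$. The rank of $G$ is at most twice the number of multiplications in the interval. Composing these relations expresses the coefficients of $T$ as integer polynomials in the coefficients of all the $J$ and $G$.

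Listing the coefficients of each $G$ directly gives
\[
n^3\le(2Q/H)(4H^2+8H^3)\le24H^2Q.
\]
Listing instead the factors of its rank-one terms, with at most $6H$ coefficients per term, gives $n^3\le8HQ+12HM$. These are the other two bounds.

For the first program, cut each operand into blocks of length at most $b=\lfloor(H-2)/3\rfloor$. For each of the $O(n^3/b^3)$ triples of blocks, load the three blocks. Form the products $x_iy_j$ one at a time, add weighted copies of each to the output block, and store that block.

For the second program, form and store all $n^2$ products. Then read them once for each of the $O(n/b)$ output blocks.
\end{proof}

\subsection{Horizontal Communication}

The next lemma plays the role that an expansion bound plays for a fixed algorithm. It turns a limit on messages into a lower bound on multiplications. Differentiating the messages that cross a cut is an idea of Abelson~\cite{Abelson}, who used it to bound communication alone.

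\begin{lemma}\label{lem:local}
Let a parallel program compute $T$. Let $E$ be a set of entries of one operand that are stored by processor $q$ and by no other processor. There is a subspace $L$ of vectors supported on $E$ with the following properties.
\begin{enumerate}
\item[(i)] $\dim L\ge|E|-W_q$.
\item[(ii)] $T|_L$ has rank at most $2M_q$, and at most $M_q$ if the program is bilinear.
\item[(iii)] The flattening rank of $T|_L$ in each other operand is at most $W_q$ plus the number of entries of that operand stored by $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_q$ be the part of the last sum in~\eqref{eq:decomp} that comes from vertices of $q$. It obeys the rank bound in (ii).

It also obeys the bounds in (iii). By~\eqref{eq:forward}, each form $g_1$ at $q$ lies in the span of the entries of $x$ stored by $q$ and the forms $m_1$ of the messages $m$ that $q$ receives. The same holds for $g_2$ and $y$. By~\eqref{eq:reverse}, each form $\bar g$ at $q$ lies in the span of the entries of $z$ stored by $q$ and the forms $\bar m$ of the messages that $q$ sends. It remains to find $L$ that satisfies (i) and $T|_L=T_q|_L$.

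Suppose that $E$ consists of entries of an input, say $x$. Let $L$ be the space of all $x$ supported on $E$ such that $m_1(x)=0$ for every message $m$ sent by $q$. These are at most $W_q$ linear conditions. For $x\in L$, the forms $g_1$ vanish at all input vertices outside $q$ and at all messages from $q$. Induction with~\eqref{eq:forward} shows that they vanish at every vertex outside $q$. So $h_g(x,y)=0$ at those vertices.

Suppose instead that $E$ consists of output entries. Let $L$ be the space of all $z$ supported on $E$ such that $\bar m(z)=0$ for every message $m$ received by $q$. For $z\in L$, a vertex $g$ outside $q$ has $z_g=0$. Each of its successors either lies outside $q$ or is such a message. Reverse induction with~\eqref{eq:reverse} gives $\bar g(z)=0$.

In both cases, the terms of~\eqref{eq:decomp} outside $q$ vanish on $L$.
\end{proof}

The program chooses the subspace $L$, so we need bounds that hold for every subspace of a given dimension.

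\section{Tradeoffs for Tensor Contractions}\label{sec:contr}

\subsection{Matrix-Matrix-Like Contractions}

We show that every restriction $T|_L$ contains a dense matrix product of almost the same volume. The first step replaces $L$ by a pattern of entries. The second fills in that pattern, as Sch\"onhage did for partial matrix multiplication~\cite{Schonhage}.

\begin{lemma}\label{lem:fill}
Let $P_1,\dots,P_\kappa\subseteq[n]$, and let $L$ be a space of arrays indexed by $P_1\times\dots\times P_\kappa$. There is a set $S\subseteq P_1\times\dots\times P_\kappa$ with $|S|=\dim L$ and the following property.

Choose any $J\subseteq[\kappa]$. Regard the positions in $J$ as a row index $j$, and the other positions as a column index $l$. If $r$ rows contain at least $d$ points of $S$ each, then the form
\[
\sum_{j,l}\sum_{k\in[m]}a_{jk}b_{kl}c_{jl},\qquad C\in L,
\]
degenerates to $\mm{r,d,m}$.
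\end{lemma}

\begin{proof}
Give the index $i=(i_1,\dots,i_\kappa)$ the weight $w(i)=\sum_e i_e(n+1)^e$. These weights are distinct. For every $J$, they split into a row part and a column part: $w(i)=w'(j)+w''(l)$.

Call the index of least weight in the support of a nonzero array its \emph{leading index}. Let $S$ be the set of leading indices of members of $L$. Gaussian elimination gives $|S|=\dim L$. For $i\in S$, choose $C^{(i)}\in L$ with leading index $i$ and leading coefficient one. Substitute
\[
C=\sum_{i\in S}\eps^{-w(i)}\gamma_iC^{(i)},\qquad a_{jk}\mapsto\eps^{w'(j)}a_{jk},\qquad b_{kl}\mapsto\eps^{w''(l)}b_{kl}.
\]
The form becomes $\sum_{(j,l)\in S}\sum_k a_{jk}b_{kl}\gamma_{jl}+O(\eps)$.

Keep exactly $d$ of the variables $\gamma_{jl}$ in each of the $r$ rows, and set the others to zero. Choose distinct scalars $\xi_l$, and substitute $b_{kl}=\sum_{e=1}^d b'_{ke}\xi_l^{e-1}$. The constant term becomes
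\[
\sum_{j,e,k}a_{jk}b'_{ke}\gamma'_{je},\qquad\text{where}\quad \gamma'_{je}=\sum_l\xi_l^{e-1}\gamma_{jl}.
\]
In each row, the map from $\gamma$ to $\gamma'$ is an invertible Vandermonde matrix. So this form is $\mm{r,d,m}$.
\end{proof}

In a symmetric contraction we may choose which $s$ positions form the row index. This forces the dense product to be at least as unbalanced as the one in a block of Algorithm~\ref{alg:block}, up to logarithmic factors.

\begin{lemma}\label{lem:dense}
Let $T$ be a contraction with $v\ge1$, and let $n$ be large. Let $L$ be a space of tensors $C$ of dimension $\lambda\ge1$. In the symmetric case, assume that $L$ is supported on entries with distinct indices. Then $T|_L$ degenerates to some $\mm{r,d,m}$ with
\[
m=\Theta(n^v),\qquad rd\le\lambda,\qquad rd=\Omega(\lambda/\log n).
\]
Moreover, $d\le n^t$ in the nonsymmetric case, and $d\le2\lambda^{t/(s+t)}$ in the symmetric case.
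\end{lemma}

\begin{proof}
Put $\kappa=s+t$. We use a simple fact. If positive integers $d_1\ge d_2\ge\cdots$ have sum $\sigma$, then
\begin{equation}\label{eq:harmonic}
\max_r\, rd_r\ge\frac{\sigma}{1+\ln\sigma}.
\end{equation}
Indeed, there are at most $\sigma$ terms, and $d_i\le(\max_r rd_r)/i$ for each $i$.

In the nonsymmetric case, apply Lemma~\ref{lem:fill} with all $P_e=[n]$ and $J=[s]$. Then apply~\eqref{eq:harmonic} to the numbers of points of $S$ in the nonempty rows. A row has only $n^t$ positions.

In the symmetric case, we first separate the modes. Choose a set $I$ of $\lambda$ entries onto which $L$ projects bijectively. Each of these entries has distinct indices. Choose disjoint sets $K_1,\dots,K_v\subset[n]$ of size $\lfloor n/(2v)\rfloor$ at random. Put each remaining index into one of $P_1,\dots,P_\kappa$, independently and uniformly.

An entry in $I$ has one index in each $P_e$ with probability at least $3^{-\kappa}\kappa!/\kappa^\kappa$. So for some choice, the projection $L'$ of $L$ onto the block $P_1\times\dots\times P_\kappa$ has dimension $\Omega(\lambda)$. Fix such a choice, and let $S$ be the set that Lemma~\ref{lem:fill} assigns to $L'$.

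Let $J\subset[\kappa]$ have size $s$. Restrict $A$ to the entries with one index in each $P_e$, $e\in J$, and one in each of $K_1,\dots,K_v$. Restrict $B$ in the same way, with $e\notin J$. In a nonzero term of~\eqref{eq:T}, the indices $k$ are common to $A$ and $B$, so they are the indices in $K_1,\dots,K_v$. Thus, up to the factor $s!\,t!\,v!$, the form $T|_L$ restricts to the form in Lemma~\ref{lem:fill} for $L'$ and $J$, with $m=\lfloor n/(2v)\rfloor^v$.

It remains to choose $J$. Call a row \emph{light} if it contains at most $2|S|^{t/\kappa}$ points of $S$. Let $G$ be the set of points of $S$ whose row is not light for any $J$. Every projection of $G$ onto $s$ positions has at most $|S|^{s/\kappa}/2$ elements. By Corollary~\ref{cor:LW}, $|G|\le|S|/2$. Hence, for some $J$, the light rows contain at least $|S|/(2\binom\kappa s)$ points. Apply~\eqref{eq:harmonic} to these rows, and then apply Lemma~\ref{lem:fill}.
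\end{proof}

We can now state the main result. For admissible $\pi$, define
\[
f_0=\pi+\omega(s',t',v),\qquad f_1=\omega(s,t,v),\qquad
w_0=\begin{cases}t'+v&\text{(nonsymmetric)},\\ s'+v&\text{(symmetric)},\end{cases}\qquad w_1=s+t-\pi .
\]
Admissibility gives $s'>v$ in the first case and $t'>v$ in the second. So $w_0<w_1$ in both. Call a pair $(f,w)$ \emph{attainable} if some family of balanced programs has $F\le n^{f+o(1)}$ and $W\le n^{w+o(1)}$.

\begin{theorem}\label{thm:main}
Consider a nonsymmetric or symmetric contraction with $s\ge t\ge v\ge1$ on $p=\lceil n^\pi\rceil$ processors, where $\pi$ is admissible. Let $N$ be the number of entries of $C$.
\begin{enumerate}
\item[(i)] Every balanced program with $W\le N/(4p)$ has $M\ge n^{f_0-o(1)}$ and $W\ge n^{w_0-o(1)}$.
\item[(ii)] Every program has $M\ge n^{f_1-o(1)}$.
\item[(iii)] The pairs $(f_0,w_0)$ and $(f_1,f_1-\pi)$ are attainable.
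\end{enumerate}
Thus a pair $(f,w)$ with $w<w_1$ is attainable if and only if $f\ge f_0$ and $w\ge w_0$. If $\omega(s,t,v)=s+t$, the set of all attainable pairs is
\[
\{f\ge f_0,\ w\ge w_0\}\ \cup\ \{f\ge f_1,\ w\ge w_1\}.
\]
\end{theorem}

\begin{proof}
(i) All but $o(N)$ entries of $C$ have distinct indices. The processors that store fewer than $N/(2p)$ such entries store fewer than $N/2$ of them in total. No processor stores more than $2\beta N/p$. So, for large $n$, at least $p/(6\beta)$ processors each store $N/(2p)$ or more such entries.

Let $q$ be one of these processors. Lemma~\ref{lem:local} gives a subspace $L$ with $N/(4p)\le\dim L\le2\beta N/p$. By Lemma~\ref{lem:dense}, $T|_L$ degenerates to $\mm{n^a,n^b,n^{v+o(1)}}$, where
\begin{equation}\label{eq:ab}
a+b=s'+t'+o(1).
\end{equation}
In the nonsymmetric case $b\le t$, and in the symmetric case $b\le t'+o(1)$. Either way, $\min(a,b)\le t'+o(1)$. All error terms are uniform in $q$.

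Hence, up to $o(1)$, the point $(s',t')$ lies on the segment from $(a,b)$ to $(b,a)$. Symmetry and convexity in (E1) give $\omega(a,b,v)\ge\omega(s',t',v)-o(1)$. By (E2) and Lemma~\ref{lem:local}(ii),
\[
2M_q\ge n^{\omega(s',t',v)-o(1)}.
\]
Summing over the $\Omega(p)$ processors proves the bound on $M$.

The flattening ranks of the dense product in $A$ and $B$ are $n^{a+v+o(1)}$ and $n^{b+v+o(1)}$. So Lemma~\ref{lem:local}(iii) gives
\[
n^{a+v-o(1)}\le W+O(n^{s+v-\pi}+1),\qquad n^{b+v-o(1)}\le W+O(n^{t+v-\pi}+1).
\]
In the symmetric case, $a\ge s'-o(1)$ and $s'>s-\pi$. The first inequality then gives $W\ge n^{s'+v-o(1)}$.

In the nonsymmetric case, suppose that $W\le n^{t'+v-\eta}$ for some fixed $\eta>0$ and infinitely many $n$. By~\eqref{eq:st}, the two inequalities give $a\le s'+o(1)$ and $b\le t'-\eta'$ for some fixed $\eta'>0$. This contradicts~\eqref{eq:ab}.

(ii) The contraction restricts to $\mm{\Theta(n^s),\Theta(n^t),\Theta(n^v)}$. In the symmetric case, use the restriction in the proof of Lemma~\ref{lem:dense}, with $s+t+v$ index sets of nearly equal size. Now apply~\eqref{eq:decomp} and (E2).

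(iii) In Algorithm~\ref{alg:block}, no entry of $C$ moves. Pass each input entry of $A$ or $B$ from its owner along a chain through the processors that need it. If one of these operands is the output, pass partial sums along the chain in the opposite direction. A processor then exchanges $O(1)$ words for each entry of $A$ or $B$ that it needs or stores.

With balanced layouts, this gives $W=O(n^{s'+v})$ by~\eqref{eq:st}. That is $O(n^{w_0})$, except possibly in the nonsymmetric case with $t'=t$. In that case the grid has one column, so each entry of $A$ is needed by only one processor. Store it there. Only $B$ moves, and $W=O(n^{t+v})$.

For Algorithm~\ref{alg:global}, insert copies so that every vertex has at most two successors. The circuit still has $n^{f_1+o(1)}$ vertices. Place the inputs and outputs in balanced layouts, and divide the other vertices evenly among the processors. Each vertex causes $O(1)$ messages, so $W\le n^{f_1-\pi+o(1)}$.

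Finally, $w<w_1$ implies $W\le N/(4p)$ for large $n$, and $f_1=s+t$ implies $f_1-\pi=w_1$. The last two claims follow.
\end{proof}

So $f_1$ is the least arithmetic exponent and $w_0$ is the least communication exponent. They can be attained together exactly when $f_0=f_1$. Otherwise, raising the communication exponent from $w_0$ to any value below $w_1$ does not lower the arithmetic exponent at all. We now decide when this happens.

\begin{theorem}\label{thm:criterion}
In the setting of Theorem~\ref{thm:main}, we have $f_0>f_1$ if and only if $\omega(s',t',v)>s'+t'$. Moreover:
\begin{enumerate}
\item[(i)] For a nonsymmetric contraction with $s>v$, some admissible $\pi$ has $f_0>f_1$ if and only if $\omega>2$.
\item[(ii)] For a symmetric contraction with $t>v$, some admissible $\pi$ has $f_0>f_1$ if and only if $\omega(s/t,1,1)>s/t+1$. When $s=t$, this condition is $\omega>2$.
\end{enumerate}
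\end{theorem}

\begin{proof}
Define the excess $e(a,b)=\omega(a,b,v)-a-b$. Then
\[
f_0=s+t+e(s',t'),\qquad f_1=s+t+e(s,t).
\]
By (E1), the function $e$ is nonnegative, convex, continuous, and nonincreasing in each argument. If $e(s',t')=0$, then $e(s,t)=0$, and so $f_0=f_1$.

Conversely, suppose that $f_0=f_1$. Since $e(s',t')\ge e(s,t')\ge e(s,t)$, we have $e(s',t')=e(s,t')$. The function $a\mapsto e(a,t')$ is convex and nonincreasing, and $s'<s$. It is therefore constant for $a\ge s'$. But $t'\ge v$, so (E3) gives
\[
e(a,t')\le e(a,v)=v\big(\omega(a/v,1,1)-a/v-1\big)\longrightarrow0\qquad(a\to\infty).
\]
Hence $e(s',t')=0$.

For (i) and (ii), note that $e(s',t')$ is continuous and nondecreasing in $\pi$. So it is positive for some admissible $\pi$ exactly when its limit at the upper end of the range is positive. There, $(s',t')$ tends to $(v,v)$ in the nonsymmetric case and to $(sv/t,v)$ in the symmetric case.
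\end{proof}

For an example, take $(s,t,v)=(4,4,1)$, with or without symmetry. By (E4), $f_1=8$. Suppose that $\omega>2$, and put
\[
\eta=\frac{3(\omega-2)}{9-2\omega},\qquad \pi=6-2\eta .
\]
Then $s'=t'=1+\eta$ and $w_1-w_0=\eta$. Symmetry and convexity give $\omega(a,b,c)\ge(a+b+c)\,\omega/3$, so
\[
f_0\ge6-2\eta+(3+2\eta)\,\omega/3=8+\eta .
\]
Every balanced program therefore exceeds the least arithmetic or the least communication by a factor $n^{\eta-o(1)}$. If $\omega=9/4$, then $\eta=1/6$.

When the inputs are replicated for free, the same lemmas give a polynomial gap with no assumption on $\omega$.

\begin{corollary}\label{cor:square}
Let $p\le n^2$ processors multiply two $n\times n$ matrices, both available at every processor, into a balanced output. Every program with $W\le n^2/(4p)$ has $M=\Omega\big(n^2\sqrt{p/\log n}\big)$.
\end{corollary}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}(i), Lemmas~\ref{lem:local} and~\ref{lem:dense} apply to $\Omega(p)$ processors. For each of them, $T|_L$ degenerates to $\mm{r,d,m}$ with $m=\Theta(n)$ and $rd=\Omega(n^2/(p\log n))$. This form has a flattening of rank $m\max(r,d)\ge m\sqrt{rd}$. Summing the resulting bounds on $M_q$ proves the claim.
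\end{proof}

In this setting $W=0$ is possible. For $p=n$, the corollary and (E4) show that it costs polynomially more than $n^\omega$ operations.

\subsection{Matrix-Vector-Like Symmetric Contractions}

When $v=0$, the arithmetic exponent is $s+t$ for direct evaluation as well as for the best algorithm. The saving studied in~\cite{SDH} is in the leading constant. The low communication of direct evaluation is obtained there by storing the largest input unpacked, that is, redundantly. We allow that input to be replicated without limit, and we determine how much of the saving is compatible with low communication.

\begin{theorem}\label{thm:mv}
Consider the symmetric contraction with $s>t\ge1$ and $v=0$. Let $C$ be an input whose entries may be stored by any number of processors. Let $A$ and $B$ be balanced, with either of them as the output. Suppose that $p\to\infty$ and $p=o(n)$.
\begin{enumerate}
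\item[(i)] Every bilinear program with $W=o(n^s/p)$ has $M\ge(t+1-o(1))N_{s+t}$.
\item[(ii)] Algorithm~\ref{alg:star} has $M\le(t+1+o(1))N_{s+t}$ and $W=O(n^t)=o(n^s/p)$.
\end{enumerate}
Without a limit on $W$, the least value of $M$ for a bilinear program is $N_{s+t}$.
\end{theorem}

\begin{proof}
The last claim was shown in Section~\ref{sec:star}. For (ii), use Lemma~\ref{lem:star} and $p=o(n)$. Only $B$ moves, and each of its entries passes along a chain through the processors. So $W=O(n^t)$.

For (i), apply Lemma~\ref{lem:local} to the entries of $A$ stored by each processor $q$. This gives a space $L_q$ of polynomials of degree $s$. Let $S_q$ be the set of its leading monomials in the lexicographic monomial order. The sets $S_q$ are disjoint, since $L_q$ is supported on the entries that $q$ stores. Each has $O(n^s/p)$ elements. Together they omit at most $pW=o(n^s)$ monomials.

By~\eqref{eq:poly}, the flattening rank of $T|_{L_q}$ in $C$ is the dimension of the span of the products $A(u)B(u)$ with $A\in L_q$. Every monomial of degree $s+t$ that is divisible by a member of $S_q$ is the leading monomial of such a product. Polynomials with distinct leading monomials are linearly independent. So Lemma~\ref{lem:local}(ii) gives
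\begin{equation}\label{eq:shadow}
M=\sum_qM_q\ \ge\sum_{\deg\mu=s+t}\#\{q:\text{ some member of $S_q$ divides }\mu\}.
\end{equation}

Give a tuple $j\in[n]^s$ the color $q$ if its monomial lies in $S_q$. The tuples of color $q$ have density $\rho_q=O(1/p)$, and the uncolored tuples have density $o(1)$. Choose $i\in[n]^{s+t}$ uniformly at random. Consider its subtuples $i_J$, where $J$ runs over the subsets of $[s+t]$ of size $s$. With probability $1-o(1)$, all of them are colored.

Suppose that they are all colored and use at most $t$ colors. Then for some color that occurs, the sets $J$ of that color have empty intersection. Otherwise we could choose one common position for each color. Some set $J$ of size $s$ avoids these at most $t$ positions, and it could have none of the colors.

We show that this event is rare. Fix a nonempty family $\mathcal J$ of sets $J$ with empty intersection, and let $k=|\mathcal J|\ge2$. Each position lies in at most $k-1$ of these sets. By Theorem~\ref{thm:finner}, the probability that all $i_J$ with $J\in\mathcal J$ have the same color is at most
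\[
\sum_q\rho_q^{\,k/(k-1)}\le\max_q\rho_q^{\,1/(k-1)}=o(1).
\]
There are $O(1)$ families. So a fraction $1-o(1)$ of the tuples $i$ see at least $t+1$ colors.

A monomial corresponds to at most $(s+t)!$ tuples. Hence at least $(1-o(1))N_{s+t}$ terms of the last sum in~\eqref{eq:shadow} are $t+1$ or more.
\end{proof}

Symmetry offers a total saving of $\binom{s+t}t$ over direct evaluation. Theorem~\ref{thm:mv} splits this saving in two. A factor $\binom{s+t}t/(t+1)$ is available with $W=O(n^t)$. Any further constant factor requires $W=\Omega(n^s/p)$. For $(s,t)=(4,2)$, direct evaluation uses $15$ multiplications per entry of $C$, the best algorithm below the threshold uses $3$, and the minimum is $1$.

\section{Conclusion}

The conflict between arithmetic and communication that was observed in~\cite{SDH} for one algorithm can be a property of the problem. For matrix-vector-like symmetric contractions with a replicated largest input, staying below the threshold costs bilinear algorithms exactly a factor $t+1$, to leading order. For matrix-matrix-like contractions in the admissible range, it costs all balanced programs a factor $n^{f_0-f_1+o(1)}$. This factor is polynomial unless the local blocks have nearly linear rank.

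The constant saving of the symmetry preserving algorithm does not by itself force extra communication when $v\ge1$. In the admissible range, Algorithm~\ref{alg:block} has the least communication exponent and already uses polynomially fewer operations, because $\omega<3$. It is any saving beyond the exponent $f_0$ that forces the largest operand to move.

Some cases remain open. When $\omega(s,t,v)>s+t$, we have not determined the attainable pairs with $w_1\le w<f_1-\pi$. Lemma~\ref{lem:local} says nothing once a processor exchanges more words than it stores. For the same reason, Theorem~\ref{thm:main} does not cover square matrices or larger numbers of processors. Our vertical tradeoff concerns generic maps and counts only multiplications. It would be interesting to prove one for rectangular matrix multiplication.

\begin{thebibliography}{99}\small
\bibitem{Abelson} H. Abelson, \emph{Lower bounds on information transfer in distributed computations}, J. ACM, 27 (1980), pp.~384--392.
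\bibitem{AlDaas} H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, \emph{Tight memory-independent parallel matrix multiplication communication lower bounds}, arXiv:2205.13407, 2022.
\bibitem{Anand} E. Anand, \emph{The asymptotic rank of the five-cycle tensor}, arXiv:2611.36285, 2026.
\bibitem{ATG} \emph{Arithmetic tensor geometry and the cost of sharing information}, arXiv:2612.21913, 2026.
\bibitem{BDHLS} G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, and O. Schwartz, \emph{Graph expansion analysis for communication costs of fast rectangular matrix multiplication}, arXiv:1209.2184, 2012.
\bibitem{BDHS} G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, \emph{Graph expansion and communication costs of fast matrix multiplication}, J. ACM, 59 (2012), article 32.
\bibitem{BS} W. Baur and V. Strassen, \emph{The complexity of partial derivatives}, Theoret. Comput. Sci., 22 (1983), pp.~317--330.
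\bibitem{Bini} D. Bini, \emph{Relations between exact and approximate bilinear algorithms. Applications}, Calcolo, 17 (1980), pp.~87--97.
\bibitem{BCS} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, 1997.
\bibitem{CARMA} J. Demmel, D. Eliahu, A. Fox, S. Kamil, B. Lipshitz, O. Schwartz, and O. Spillinger, \emph{Communication-optimal parallel recursive rectangular matrix multiplication}, in Proc. IPDPS, 2013.
\bibitem{Finner} H. Finner, \emph{A generalization of H\"older's inequality and some probability inequalities}, Ann. Probab., 20 (1992), pp.~1893--1901.
\bibitem{HK} J.-W. Hong and H. T. Kung, \emph{I/O complexity: The red-blue pebble game}, in Proc. STOC, 1981.
\bibitem{ITT} D. Irony, S. Toledo, and A. Tiskin, \emph{Communication lower bounds for distributed-memory matrix multiplication}, J. Parallel Distrib. Comput., 64 (2004), pp.~1017--1026.
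\bibitem{JZS} C. Ju, Y. Zhang, and E. Solomonik, \emph{Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products}, arXiv:2107.09834, 2021.
\bibitem{LR} G. Lotti and F. Romani, \emph{On the asymptotic complexity of rectangular matrix multiplication}, Theoret. Comput. Sci., 23 (1983), pp.~171--185.
\bibitem{OpenAI} OpenAI, \emph{An upper bound of 9/4 for the matrix multiplication exponent}, preprint, github.com/openai/math, 2026.
\bibitem{PU} C. H. Papadimitriou and J. D. Ullman, \emph{A communication-time tradeoff}, SIAM J. Comput., 16 (1987), pp.~639--646.
\bibitem{PS} M. S. Paterson and L. J. Stockmeyer, \emph{On the number of nonscalar multiplications necessary to evaluate polynomials}, SIAM J. Comput., 2 (1973), pp.~60--66.
\bibitem{Schonhage} A. Sch\"onhage, \emph{Partial and total matrix multiplication}, SIAM J. Comput., 10 (1981), pp.~434--455.
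\bibitem{SB} E. Solomonik and M. Bl\"aser, \emph{Simultaneous matrix multiplication by tensor contraction aggregation}, arXiv:2610.26563, 2026.
\bibitem{SD} E. Solomonik and J. Demmel, \emph{Fast bilinear algorithms for symmetric tensor contractions}, Comput. Methods Appl. Math., 21 (2021), pp.~211--231.
\bibitem{SDH} E. Solomonik, J. Demmel, and T. Hoefler, \emph{Communication lower bounds of bilinear algorithms for symmetric tensor contractions}, arXiv:1707.04618, 2017.
\bibitem{Strassen} V. Strassen, \emph{Vermeidung von Divisionen}, J. Reine Angew. Math., 264 (1973), pp.~184--202.
\bibitem{VXXZ} V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, \emph{New bounds for matrix multiplication: From alpha to omega}, in Proc. SODA, 2024.
\end{thebibliography}

\appendix
\section{Volumetric Inequalities}

Both counting arguments in Section~\ref{sec:contr} use the following case of Finner's generalization of H\"older's inequality~\cite{Finner}.

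\begin{theorem}[Finner]\label{thm:finner}
Let $X_1,\dots,X_\kappa$ be independent random variables. Let $\mathcal J$ be a family of subsets of $[\kappa]$ such that each position lies in at most $k$ of them, where $k\ge1$. For $J\in\mathcal J$, let $E_J$ be an event that depends only on the variables $X_e$ with $e\in J$. Then
\[
\Pr\Big[\bigcap_{J\in\mathcal J}E_J\Big]\le\prod_{J\in\mathcal J}\Pr[E_J]^{1/k}.
\]
\end{theorem}

It implies the following standard form of the Loomis--Whitney inequality.

\begin{corollary}\label{cor:LW}
Let $1\le s\le\kappa$. If every projection of $G\subseteq[n]^\kappa$ onto $s$ positions has at most $y$ elements, then $|G|\le y^{\kappa/s}$.
\end{corollary}

\begin{proof}
Let the $X_e$ be uniform on $[n]$, and let $\mathcal J$ consist of all sets of size $s$. Let $E_J$ be the event that $(X_e)_{e\in J}$ lies in the projection of $G$. Take $k=\binom{\kappa-1}{s-1}$, so that $|\mathcal J|/k=\kappa/s$. Theorem~\ref{thm:finner} gives $|G|/n^\kappa\le(y/n^s)^{\kappa/s}$.
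\end{proof}

\end{document}
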